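\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\m{\mathfrak{M}_n}
\def\hl{\hat{\lambda}}
\def\hw{\hat{w}}
\def\sgn{\mathrm{sgn}}

\begin{document}
\title{Empirical Likelihood under a biased constraint:\\ Degeneracies from a Balance Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ghosh and Chaudhuri on empirical likelihood with a mis-specified estimating equation. According to this theorem, one extreme observation receives a weight far larger than all the others, asymptotically equal to the size of the bias divided by the size of that observation. We read this weight off the constraint, using one identity and one estimate of its remainder. No asymptotic analysis of the Lagrange multiplier is needed beforehand. The two-term expansion of the multiplier and the bounds on the other weights then follow by substitution, and the growth of the Wilks' statistic follows from the inequality $\log x\le x-1$. We also correct three formulas in the original statements, and show that the assumption on the decay of tails can be dropped.
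\end{abstract}

\section{Introduction}

In this paper, we revisit maximum likelihood over the distributions supported on a sample, subject to a moment constraint that the population does not satisfy. The maximising distribution then has to cancel a bias that persists as the sample grows, and the question is how it arranges its weights to do so.

The procedure is the empirical likelihood of Owen \cite{Owen88,Owen01}, developed for general estimating equations by Qin and Lawless \cite{QL}. For a correct constraint, the weights are nearly uniform and the Wilks' statistic is asymptotically chi-squared. For an incorrect constraint with an unbounded estimating function, Schennach \cite[Section 2.3]{Sch} observed that the Lagrange multiplier tends to zero, and argued that large weights must fall on a few extreme observations. A lower bound on the Wilks' statistic in this situation, obtained from a trial value of the multiplier, can be found in \cite{LC}.

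The precise picture for one constraint is due to Ghosh and Chaudhuri \cite{GC}. Their main result is that a single weight degenerates. They determine its location and mass, together with a two-term expansion of the multiplier and the rate of divergence of the Wilks' statistic. Their proof first finds the leading term of the multiplier, by a sign analysis over three classes of observations. A second pass over these classes gives the next term, from which the weights are recovered. The Wilks' statistic requires a further truncation and a Taylor expansion. The argument rests on two lemmas and four propositions \cite[Sections 7--10]{GC}.

We start instead with the degenerate weight. The constraint says that the extreme observation balances the rest of the sample. Positivity of the weights gives enough control to replace the rest of the sample by its unweighted average, which converges to the bias. This is our only lemma, and every result of \cite[Section 3]{GC} follows from it in a few lines, under the same assumptions. Three formulas there cannot hold as printed; Remark \ref{rem:corr} explains the corrections, which lose nothing that the proofs in \cite{GC} establish. The posterior consistency theorem of \cite{GC} has separate assumptions and a separate proof, and is not considered here.

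Several ingredients have earlier sources. The rearranged formula for the weights in \eqref{eq:w} is the one Owen uses to bound the multiplier under the null \cite[Chapter 11]{Owen01}. The interval containing the multiplier, the isolation of the extreme term, and the use of the spacing to control its neighbours are all in \cite{GC}. For distributions on a known bounded interval, Honda and Takemura \cite[Theorem 5]{HT} describe a related effect, in which the multiplier reaches the end of its range and the leftover mass goes to an endpoint. The expansion of the multiplier is also an instance of the pairing between zeros and critical points of random polynomials \cite{Han,KS,OW}. Our proof invokes no result from these works.

A journal version of \cite{GC}, written with Gangopadhyay, appeared as \cite{GCG}. We have not been able to consult its full text, so all numbering, comparisons and corrections below refer to \cite{GC}.

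\section{Set up and Model}

\subsection{Notations and the Optimisation Problem}

Let $X_1,\dots,X_n$ be i.i.d., let $h$ be a real-valued estimating function, and fix a parameter value $\theta$. We write
\[
h_i=h(X_i,\theta)=a+\xi_i,\qquad a=\E[h(X_1,\theta)],\qquad \bar h=\frac1n\sum_{i=1}^n h_i .
\]
The constraint is \emph{mis-specified} if $a\ne0$. The optimal weights $\hw=(\hw_i)_{i=1}^n$ maximise $\prod_i w_i$ over
\begin{equation}\label{eq:W}
\mathcal W=\Big\{w\in[0,1]^n:\ \sum_{i=1}^n w_i=1,\ \ \sum_{i=1}^n w_ih_i=0\Big\},
\end{equation}
and the Wilks' statistic is $\mathbf L=-2\sum_i\log(n\hw_i)$. The abbreviation \emph{w.h.p.} means ``with probability tending to $1$ as $n\to\infty$''.

\subsection{An Illustrative Example}

\begin{example}
Take $h_1=-H<0$ and $h_2=\dots=h_n=b>0$. The constraint reads $Hw_1=b(1-w_1)$, so that
\[
H\hw_1=b-\frac{b^2}{H+b}.
\]
For large $H$, the outlier thus has weight close to $b/H$. We will see that a random sample behaves in the same way, with $b$ and $b^2/(H+b)$ replaced by averages over the non-extreme observations.
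\end{example}

\subsection{Preliminary Considerations}

Suppose that $\min_i h_i<0<\max_i h_i$. Then the compact convex set $\mathcal W$ contains a vector with positive entries. Hence $\hw$ has positive entries, and it is unique by strict concavity of $\sum_i\log w_i$. Lagrange's rule gives constants $\alpha$ and $\hl$ with $1/\hw_i=\alpha+n\hl h_i$, and averaging this against $\hw$ shows that $\alpha=n$. Thus
\begin{equation}\label{eq:w}
\hw_i=\frac{1}{n(1+\hl h_i)},\qquad\text{or equivalently}\qquad \hw_i=\frac1n-\hl\hw_ih_i .
\end{equation}
Inserting the second form into $\sum_i\hw_ih_i=0$ gives $\bar h=\hl\sum_i\hw_ih_i^2$. In particular,
\begin{equation}\label{eq:sign}
\sgn(\hl)=\sgn(\bar h).
\end{equation}

\section{Main Results}\label{sec:main}

Let $\xi_{(1)}\le\dots\le\xi_{(n)}$ be the ordered errors. In this notation, the assumptions of \cite{GC} are as follows.

\begin{itemize}
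\item[(A1)] The $\xi_i$ are i.i.d., centred and square integrable.
\item[(A2)] For a deterministic sequence $\m\to\infty$ with $\m=o(n)$, we have $\xi_{(n)}/\m\to1$ and $\xi_{(1)}/\m\to-1$ in probability.
\item[(A3)] For a constant $\gamma$ with $\m^{\gamma+2}=o(n)$, the spacings $\xi_{(2)}-\xi_{(1)}$ and $\xi_{(n)}-\xi_{(n-1)}$ are at least $\m^{-\gamma}$ w.h.p.
\item[(A4)] For all small $\delta>0$, the probability $p_{n,\delta}=\P[|\xi_1|>\m^{1-\delta}]$ satisfies $\m^{\gamma+2}p_{n,\delta}\log n\to0$.
\end{itemize}

In (A3), observations are counted with multiplicity, as they are in the proofs of \cite{GC}. By (A2) the $h_i$ take both signs w.h.p., so $\hw$, $\hl$ and $\mathbf L$ are well defined w.h.p. We put
\[
h_{\max}=\begin{cases}\min_i h_i&\text{if }a>0,\\ \max_i h_i&\text{if }a<0,\end{cases}
\]
and denote the index and the weight of this observation by $i_{\max}$ and $\hw_{\max}$. The statements below carry the same numbers as their counterparts in \cite{GC}.

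\subsection{Asymptotic behaviour of the multiplier}

\begin{theorem}\label{thm:order}
If (A1)--(A4) hold and $a\ne0$, then $\m\hl=\sgn(a)+o_P(1)$.
\end{theorem}

\begin{theorem}\label{thm:exp}
If (A1)--(A4) hold and $a\ne0$, then
\begin{equation}\label{eq:exp}
\hl=\frac{\sgn(a)}{|h_{\max}|}-\frac{1}{an}+o_P\Big(\frac1n\Big).
\end{equation}
\end{theorem}

\subsection{Degeneracy of the weights}

\begin{theorem}\label{thm:deg}
If (A1)--(A4) hold and $a\ne0$, then
\begin{align}
\hw_{\max}&=\frac{|a|}{\m}\,(1+o_P(1)),\label{eq:deg1}\\
\max_{i\ne i_{\max}}\hw_i&\le\frac{\m^{\gamma+1}}{n}\,(1+o_P(1)),\label{eq:deg2}\\
\min_{i}\hw_i&=\frac{1}{2n}\,(1+o_P(1)).\label{eq:deg3}
\end{align}
\end{theorem}

Since $\m^{\gamma+2}=o(n)$, the second largest weight is negligible in comparison with $\hw_{\max}$.

\begin{remark}\label{rem:corr}
These statements correct the printed ones in three places.
\begin{itemize}
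\item[(i)] Formula (10) of \cite{GC} has $\m$ where \eqref{eq:exp} has $|h_{\max}|$. The proof in \cite[Section 8]{GC} derives \eqref{eq:exp}. The version with $\m$ is false, by Proposition \ref{prop:centre} below.
\item[(ii)] Formula (12) of \cite{GC} omits the factor $1+o_P(1)$ in \eqref{eq:deg1}. The factor is present in the proof in \cite[Section 9]{GC}.
\item[(iii)] Formula (14) of \cite{GC} asserts that $\min_i\hw_i\ge(1-o_P(1))/n$. The argument given for it shows $|\hl h_i|\le1+o_P(1)$, which yields half of this bound. By \eqref{eq:deg3}, the constant $1/2$ is exact.
\end{itemize}
\end{remark}

\subsection{Growth of the Wilks' statistic}

\begin{theorem}\label{thm:wilks}
If (A1)--(A4) hold and $a\ne0$, then
\[
\mathbf L=\frac{2n|a|}{\m}\,(1+o_P(1)).
\]
\end{theorem}

\begin{corollary}\label{cor:wilks}
If, in addition, the moments $\mu_j=\E[h(X_1,\theta)^j]$ are finite, then for each fixed $k\ge1$,
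\[
\mathbf L=2n\Big[\sum_{j=1}^k(-1)^{j-1}\sgn(a)^j\frac{\mu_j}{j\m^j}\Big](1+o_P(1)).
\]
\end{corollary}

\section{Discussion}

The multiplier is a critical point of the polynomial $\prod_i(1+\lambda h_i)$, and it lies within $O_P(1/n)$ of the zero $-1/h_{\max}$. To compute $\hw_{\max}$ from \eqref{eq:w}, one therefore has to know $\hl$ up to $o_P(1/n)$. The combined contribution of the other observations to the constraint is much less sensitive: to first order, it is the same for every multiplier between $0$ and $-1/h_{\max}$. This is why it is easier to find the weight first. A second saving comes in the Wilks' statistic. Once it is written as a sum of non-negative terms, the degenerate weight alone accounts for its leading order.

We record two complements, which play no part in the proofs of the results above. The first justifies Remark \ref{rem:corr}(i).

\begin{proposition}\label{prop:centre}
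If (A1)--(A4) hold and $a\ne0$, there is no deterministic sequence $c_n$ such that $\hl=c_n+O_P(1/n)$.
\end{proposition}

\begin{proposition}\label{prop:tails}
The results of Section \ref{sec:main} remain true without (A4).
\end{proposition}

\section{The degenerate weight and the multiplier}\label{sec:proof}

In this section we prove Theorems \ref{thm:order}--\ref{thm:deg}. We state the lemma, deduce the theorems from it, and then prove it.

Replacing $h$ by $-h$ preserves the assumptions and the weights, and changes the signs of $a$ and $\hl$. So we assume from now on that $a>0$. We relabel the sample so that $h_1\le\dots\le h_n$, which does not affect sums over the whole sample. Then $i_{\max}=1$, and we put $H=-h_1$. By (A2) and the law of large numbers,
\begin{equation}\label{eq:limits}
H/\m\to1,\qquad h_n/\m\to1,\qquad \bar h\to a\qquad\text{in probability.}
\end{equation}
Fix $\delta>0$ as in (A4). By \eqref{eq:limits} and (A3), the inequalities
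\begin{equation}\label{eq:event}
\bar h>0,\qquad H/2>\m^{1-\delta},\qquad H+h_i\ge\m^{-\gamma}\ \text{ for all } i\ge2
\end{equation}
hold w.h.p., and we work on this event. We have $\hl>0$ by \eqref{eq:sign}, and $\hl H<1$ because $\hw_1>0$. Hence $1+\hl h_i>\hl(H+h_i)$, and \eqref{eq:w} gives
\begin{equation}\label{eq:key}
0<\hl\hw_i<\frac{1}{n(H+h_i)}\qquad(i\ge2).
\end{equation}

\begin{lemma}\label{lem:balance}
$H\hw_1=a+o_P(1)$.
\end{lemma}

\begin{proof}[Proof of Theorems \ref{thm:order}, \ref{thm:exp} and \ref{thm:deg}]
The lemma and \eqref{eq:limits} give \eqref{eq:deg1}. Solving the case $i=1$ of \eqref{eq:w} for $\hl$, we get
\[
\hl=\frac1H-\frac{1}{nH\hw_1}=\frac1H-\frac1{an}+o_P\Big(\frac1n\Big).
\]
This is Theorem \ref{thm:exp}, and multiplication by $\m=o(n)$ gives Theorem \ref{thm:order}. Next, \eqref{eq:key} and \eqref{eq:event} show that $\hw_i<\m^{\gamma}/(n\hl)$ for all $i\ge2$, which yields \eqref{eq:deg2}. Finally, the smallest weight is $\hw_n=1/(n(1+\hl h_n))$, and $\hl h_n\to1$ in probability. This is \eqref{eq:deg3}.
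\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:balance}]
The constraint and the second form of \eqref{eq:w} give the balance identity
\[
H\hw_1=\sum_{i\ge2}\hw_ih_i=\bar h+\frac Hn-R,\qquad\text{where}\quad R=\sum_{i\ge2}\hl\hw_ih_i^2\ge0 .
\]
Since $\bar h+H/n\to a$ in probability, it remains to show that $R=o_P(1)$.

If $h_i\ge-H/2$, then $H+h_i\ge H/2$. Otherwise $h_i^2\le H^2$ and $|\xi_i|=a-h_i>\m^{1-\delta}$. Therefore, by \eqref{eq:key} and \eqref{eq:event},
\[
R\le\frac1n\sum_{i\ge2}\frac{h_i^2}{H+h_i}
\le\frac2H\cdot\frac1n\sum_{i=1}^nh_i^2+H^2\m^{\gamma}\cdot\frac1n\sum_{i=1}^n\mathbf 1\{|\xi_i|>\m^{1-\delta}\}.
\]
The two averages on the right have expectations $\E[h(X_1,\theta)^2]<\infty$ and $p_{n,\delta}$. By Markov's inequality and \eqref{eq:limits},
\[
R=O_P(\m^{-1})+O_P(\m^{\gamma+2}p_{n,\delta}),
\]
which is $o_P(1)$ by (A4).
\end{proof}

\section{Asymptotics of the likelihood ratio}

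We keep the conventions of Section \ref{sec:proof}.

\begin{proof}[Proof of Theorem \ref{thm:wilks}]
Since the weights sum to $1$,
\[
\frac{\mathbf L}{2}=\sum_{i=1}^n\big(n\hw_i-1-\log(n\hw_i)\big)=\sum_{i=1}^n\log(1+\hl h_i).
\]
By the inequality $\log x\le x-1$, each term of the first sum is non-negative, and each term of the second is at most $\hl h_i$. Hence
\[
n\hw_1-1-\log(n\hw_1)\ \le\ \frac{\mathbf L}{2}\ \le\ n\hl\bar h .
\]
Both bounds equal $(na/\m)(1+o_P(1))$: the lower one by \eqref{eq:deg1} and $n/\m\to\infty$, and the upper one by Theorem \ref{thm:order}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wilks}]
As $\mu_1=a$ and $\m\to\infty$, the expression in square brackets equals $(|a|/\m)(1+o(1))$. Now apply Theorem \ref{thm:wilks}.
\end{proof}

\section{Random centring and the decay of tails}

It remains to prove the two complements. We again take $a>0$.

\begin{proof}[Proof of Proposition \ref{prop:centre}]
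Suppose that $c_n$ exists. Theorem \ref{thm:exp} gives $1/H=c_n+O_P(1/n)$. Thus $c_n\m\to1$, and by (A3),
\[
H-1/c_n=O_P(\m^2/n)=o_P(\m^{-\gamma}).
\]
So the smallest observation lies w.h.p.\ in the deterministic interval $J_n$ with centre $-1/c_n$ and length $\m^{-\gamma}/2$. The number of observations in $J_n$ is binomial, with parameters $n$ and $q_n$, say. Since $(1-q_n)^n\to0$, we have $nq_n\to\infty$, and by Chebyshev's inequality $J_n$ contains at least two observations w.h.p. Then $\xi_{(2)}-\xi_{(1)}\le\m^{-\gamma}/2$ w.h.p., contradicting (A3).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tails}]
Let $T(x)=\P[|h(X_1,\theta)-a|>x]$. Assumption (A2) forces $T$ to decay faster than every power. This goes back to Gnedenko \cite{Gne}, and we include the argument.

By (A2), $(1-T(2\m))^n\to1$ and $(1-T(\m/2))^n\to0$. Hence
\[
nT(2\m)\to0\qquad\text{and}\qquad nT(\m/2)\to\infty,
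\]
and in particular $T$ never vanishes. Let $x\to\infty$ and take $n=\lceil1/T(x)\rceil$, so that $n\to\infty$ and $1\le nT(x)\le2$. Eventually $x>\m/2$, and so $T(4x)/T(x)\le nT(2\m)\to0$. Iteration gives $T(x)=O(x^{-k})$ for every $k$.

Now replace the threshold $\m^{1-\delta}$ by $\m/3$ in \eqref{eq:event} and in the proof of Lemma \ref{lem:balance}. The event \eqref{eq:event} still holds w.h.p., and $\m^{\gamma+2}p_{n,\delta}$ becomes $\m^{\gamma+2}T(\m/3)$, which tends to $0$. Assumption (A4) was used nowhere else.
\end{proof}

\end{document}
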